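# Phantom Tasks: Feature-Subsampled Ensembles in In-Context Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear attention model pretrained on $M$ regression tasks can retrieve those tasks, but it learns new ones only when $M$ is comparable to the dimension $d$. We ask what happens when $K$ small models, each restricted to a random subset of features, are pretrained on the same prompts and then combined. In supervised linear regression, such an ensemble acts as a ridge penalty. We prove that in context it acts as *additional pretraining tasks*. When the task covariance is diagonal, these phantom tasks have exactly the covariance of the unknown prior. In that case, large ensembles trained on enough prompts from one fixed task pool reach the entire retrieval–learning Pareto frontier of the full-size model, and the task-diversity requirement drops from $M\asymp d$ to $KM\asymp d$. We derive sharp risk asymptotics for every $K$ and every bounded task covariance, without assuming Gaussian equivalence.

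## 1 Introduction

A model performs in-context learning (ICL) when it infers a task from the demonstrations in its prompt. If pretraining used a finite pool of tasks, success can mean two things (Pan et al., 2023):

- **Retrieval (ID generalization).** The prompt is new, but its task belongs to the pool.
- **Learning (OOD generalization).** The task is a fresh draw from the prior that produced the pool.

In linear regression, the usual way to obtain learning is to enlarge the pool, and this costs retrieval (Raventós et al., 2023; Lu et al., 2025). The paper *In-Context Benign Overfitting* [ICBO] introduces a second control, model scale. It restricts linear attention to a random set $S$ of $p=\rho d$ features and studies both risks, averaged over $S$.

That construction suggests a question: *what happens if we average the models over $S$, instead of their risks?* Supervised learning predicts little. There, feature-subsampled ensembles are equivalent to ridge regression (LeJeune et al., 2020), and splitting a budget of random features among several models does not help (Ruben et al., 2025). The ICL model differs in one respect: the same subset filters both the context and the query. We show that this changes the answer.

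**Contributions.** Let $W$ be the second-moment matrix of the pool. With unlimited prompts, the full-size model learns the weights $W(W+bI)^{-1}$, where $b$ measures the noise in a context. More generally, training on tasks with second moment $B$ gives $B(B+bI)^{-1}$. This motivates a definition.

> **Phantom Tasks**
>
> **Definition 1.** *A weight matrix carries phantom tasks with second moment $\Xi\succeq0$, at noise level $b$, if it equals $(W+\Xi)(W+\Xi+bI)^{-1}$.*

A ridge penalty raises $b$ and leaves $\Xi=0$. We prove that ensembling produces a deterministic $\Xi$, which for a diagonal prior is a multiple of the prior covariance (Theorem 1). We then compute both risks for any number of models and prompts (Theorem 2). For diagonal priors there are three consequences.

1. With enough models and prompts, an ensemble pretrained on $M$ tasks is strictly better in *both* modes than the full-size model pretrained on $M/\rho$ tasks (Theorem 3a).
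2. Tuning $\rho$ and the pretraining context length reaches every optimal compromise between the modes. An oracle with unlimited fresh tasks cannot do better in this architecture (Theorem 3b).
3. Near-optimal learning takes $K\asymp d/M$ models, and this order is necessary (Theorem 4).

Appendix A discusses earlier work.

## 2 Problem Setup

For a $d\times d$ matrix $X$, write $\langle X\rangle=\operatorname{tr}(X)/d$ and $|X|^2=\langle X^\top X\rangle$. The operator norm is $\|X\|$. A scalar added to a matrix denotes a multiple of $I$.

**Data Model.** Inputs are $x_t\sim\mathcal N(0,I_d)$ and labels are $y_t=w^\top x_t/\sqrt d+\epsilon_t$, with $\epsilon_t\sim\mathcal N(0,\sigma^2)$. Tasks follow the prior $\mathcal N(0,\Sigma)$, where $\langle\Sigma\rangle=1$ and $\|\Sigma\|\le L$ for a constant $L$. A test prompt has $T$ demonstrations and a query $x_q$ with label $y_q$.

**Training Data.** We draw tasks $w_1,\dots,w_M$ from the prior and set $W=\frac1M\sum_jw_jw_j^\top$. Each of $N$ independent pretraining prompts uses a uniformly chosen task from this pool and has $T_0$ demonstrations. Only Theorem 3(b) requires $T_0\neq T$.

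**Learning Model.** A prompt of length $T$ is summarized by $\hat w=\frac{\sqrt d}{T}\sum_ty_tx_t$. A weight matrix $\Gamma$ predicts $x_q^\top\Gamma\hat w/\sqrt d$. Let $D_S$ be the coordinate projection onto $S$. The *head* on $S$ is

$$\hat\Gamma_S=\arg\min_{\Gamma=D_S\Gamma D_S}\ \frac1N\sum_{i=1}^N\Big(y_q^i-\frac{x_q^{i\top}\Gamma\hat w^i}{\sqrt d}\Big)^2+\lambda|\Gamma|^2 .$$

At $\lambda=0$ we take the minimum-norm minimizer, which is the estimator of [ICBO] up to scaling. For independent uniform subsets $S_1,\dots,S_K$ of size $p$, the *ensemble* is

$$\hat\Gamma^{(K)}=\frac1{\rho K}\sum_{k=1}^K\hat\Gamma_{S_k}.$$

We divide by $\rho K$ because that many heads see a given query coordinate on average. All heads use the same prompts.

Let $\mathcal L^{(K)}_W$ and $\mathcal L^{(K)}_\Sigma$ be the ID and OOD mean squared errors of the ensemble. They are averaged over subsets and pretraining prompts, with the pool held fixed.

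## 3 Sharp Asymptotics of the Ensemble

We keep $K$ fixed and let $d\to\infty$ with

$$\frac N{d^2}\to\nu,\quad\frac Md\to\mu,\quad\frac Td\to\tau,\quad\frac{T_0}d\to\tau_0,\quad\frac pd\to\rho\in(0,1],$$

where all limits are positive and finite. We write $\rho$ for both $p/d$ and its limit. Put

$$\gamma=\frac\rho\mu,\qquad c=\frac{1+\sigma^2}\tau,\qquad c_0=\frac{1+\sigma^2}{\tau_0}.$$

We assume that the spectral law of the $p\times p$ submatrix $\Sigma[S]$ converges in probability to a law $\pi$. For diagonal $\Sigma$, we assume that the diagonal entries have limiting law $\pi$, which implies this. In Theorems 1–3, either $\lambda>0$, or $\lambda=0$ and $\nu>18\rho^2$.

**Analysis Framework.** Up to an error $o_P(1)|\Gamma|^2$, a fixed matrix $\Gamma$ has ID risk $\mathcal R_W(\Gamma)$ and OOD risk $\mathcal R_\Sigma(\Gamma)$ (App. B), where

$$\mathcal R_B(\Gamma)=\sigma^2+\langle(\Gamma-I)B(\Gamma-I)^\top\rangle+c|\Gamma|^2. \tag{1}$$

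The minimizer of $\mathcal R_B$ is $B(B+c)^{-1}$. Let $\mathcal R^0$ denote $\mathcal R_W$ with $c_0$ in place of $c$.

For $z>0$, define $e(z)\in(0,1)$ and $m(z)$ by

$$1-e=\gamma\int\frac{ex}{ex+z}\,d\pi(x),\qquad m=\int\frac{d\pi(x)}{ex+z}. \tag{2}$$

Set $\ell=0$ if $\lambda=0$. Otherwise let $\ell$ be the unique positive solution of

$$1-\frac\lambda\ell=\phi(\ell),\qquad\phi(l):=\frac{\rho^2}\nu\big(1-l\,m(c_0+l)\big). \tag{3}$$

Put $\kappa=c_0+\ell$. Finally, for $B\succeq0$ define

$$R_S(B,z)=D_S(D_SBD_S+z)^{-1}D_S,\qquad\Xi(B,z)=\big(\mathbb E_SR_S(B,z)\big)^{-1}-B-\frac z\rho .$$

**Theorem 1** (Subsampling Creates Tasks). *The deterministic matrix $\Xi=\Xi(e(\kappa)\Sigma,\kappa)$ is positive semidefinite. Let*

$$H=(W+\Xi+\kappa/\rho)^{-1},\qquad\Gamma_*=(W+\Xi)H .$$

*Then $\big|\mathbb E[\hat\Gamma^{(K)}\mid w_1,\dots,w_M]-\Gamma_*\big|\to0$ in probability. If $\Sigma$ is diagonal, then*

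$$\Xi=s\,\Sigma,\qquad s=\frac{1-\rho}\rho\,e(\kappa).$$

In the diagonal case, $\Gamma_*$ is what the full-size model would learn if a fraction $s/(1+s)$ of its prompts used fresh tasks from the true prior, at context noise $\kappa/(\rho(1+s))$. The algorithm is never given $\Sigma$.

**Theorem 2** (Risks of $K$ Heads). *Let $A=W+c_0$. For a uniform subset $S$, let $R_S=R_S(W,\kappa)$ and $\Gamma_S=D_S-\kappa R_S$. For $B\in\{W,\Sigma\}$,*

$$\mathcal L_B^{(K)}=\Big(1-\frac1K\Big)\mathcal E_B^\infty+\frac1K\mathcal E_B^1+o_P(1),$$

*where*

$$\mathcal E_B^\infty=\mathcal R_B(\Gamma_*)+\frac{\mathcal R^0(\rho\Gamma_*)\,\langle AH(B+c)H\rangle}{\nu-\rho^2\langle(AH)^2\rangle},$$

$$\mathcal E_B^1=\mathcal R_B(\Gamma_S/\rho)+\frac{\mathcal R^0(\Gamma_S)\,\langle AR_S(B+c)R_S\rangle}{\rho\big(\nu-\rho\langle(AR_S)^2\rangle\big)} .$$

Both $\mathcal R_W$ and $\mathcal R_\Sigma$ are strictly convex. The Pareto-optimal weight matrices, however they are trained, are therefore the minimizers of $(1-t)\mathcal R_W+t\mathcal R_\Sigma$:

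$$\Gamma^t=B_t(B_t+c)^{-1},\qquad B_t=(1-t)W+t\Sigma,\qquad t\in[0,1].$$

**Theorem 3** (Retrieval and Learning Together). *Let $\Sigma$ be diagonal, $\lambda=0$ and $\mu>0$.*

*(a) Let $\tau_0=\tau$ and $\rho<1$. Let $W'$ be the second moment of a pool of $\lfloor M/\rho\rfloor$ tasks, and let $\Gamma'=W'(W'+c)^{-1}$. There is $\eta>0$ such that, for all sufficiently large $K$ and $\nu$, with probability tending to one,*

$$\mathcal L_W^{(K)}\le\mathcal R_{W'}(\Gamma')-\eta\qquad\text{and}\qquad\mathcal L_\Sigma^{(K)}\le\mathcal R_\Sigma(\Gamma')-\eta .$$

*(b) Given $t\in(0,1)$, put $s=t/(1-t)$ and let $e\in(0,1)$ be the unique solution of*

$$1-e=\frac1\mu\int\frac{ex\,d\pi(x)}{(e+s)x+c(1+s)} .$$

*Choose $\rho=e/(e+s)$ and $\tau_0=\tau(1-t+t/e)$. Then, for both $B=W$ and $B=\Sigma$,*

$$\mathcal L_B^{(K)}=\mathcal R_B(\Gamma^t)+O(1/K+1/\nu)+o_P(1).$$

The zero predictor has OOD risk $1+\sigma^2$. The best matrix has risk $\mathcal L^*=\mathcal R_\Sigma(\Gamma^1)$, which is smaller by at least $1/(1+c)$ by Jensen's inequality. The last theorem counts the heads needed to close this gap.

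**Theorem 4** (Heads Substitute for Tasks).

*(a) Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $\Sigma$, and let $c_d=(1+\sigma^2)d/T$. Take any linear combination of $K$ integrable heads whose subsets, penalties and coefficients are chosen independently of the prompts given the pool. For all $d,N,T_0$, its OOD risk is at least*

$$1+\sigma^2-\frac1d\sum_{i\le\min(KM,d)}\frac{a_i^2}{a_i+c_d}\ \ge\ 1+\sigma^2-L\,\frac{KM}d .$$

*(b) Let $\Sigma$ be diagonal, $\lambda=0$, $\tau_0=\tau$, $\mu\le\min(1,\nu)$ and $K\mu\ge77$. With $\rho=\mu(K\mu)^{-1/3}$,*

$$\mathcal L_\Sigma^{(K)}\le\mathcal L^*+C(K\mu)^{-2/3}+o_P(1),$$

*where $C$ depends only on $c,\sigma,L$.*

For small $\mu$, a single head of any size learns almost nothing, even with the best penalty and unlimited prompts. The ensemble in (b) comes within any fixed error of optimal using $O(Md)$ parameters and prompts.

## 4 Numerical Results

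We evaluate the limiting formulas at the ratios of Fig. 2 in [ICBO]: $\mu=1/8$, $\nu=1/16$, $\tau_0=\tau=3/2$ and $\Sigma=I$. We take $\sigma=0$ and $\lambda\downarrow0$. The entries are formula values, not simulations. The zero predictor has risk $1$, and $\mathcal L^*=0.40$.

| Predictor | Tasks | $\nu$ | ID | OOD |
|---|---|---|---|---|
| One head, $\rho=1$ | $M$ | $1/16$ | 0.64 | 0.99 |
| 400 heads, $\rho=1/20$ | $M$ | $1/16$ | 0.51 | 0.52 |
| $K\to\infty$, $\rho=1/20$ | $M$ | $1/16$ | 0.44 | 0.45 |
| One head, $\rho=1$ | $20M$ | $\infty$ | 0.36 | 0.45 |
| $K\to\infty$, $\rho=1/20$ | $M$ | $\infty$ | 0.33 | 0.41 |

The first two rows use the same data and the same number of parameters. By Theorem 4(a), no single head trained on these $M$ tasks has OOD risk below $0.925$. The last two rows illustrate Theorem 3(a).

## 5 Conclusion

Averaging the feature-selection model over its subset adds phantom tasks to the pretraining pool. For diagonal priors they stand in exactly for fresh tasks, so retrieval and learning can be balanced optimally from a fixed pool.

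The results have two limits. First, the guarantees in Theorems 3 and 4(b) use the independence of the task coordinates. For correlated priors, Theorem 1 identifies $\Xi$ but does not assert that it is proportional to $\Sigma$. Second, when $\nu\le18\rho^2$, our risk formulas reach the ridgeless estimator only by sending $\lambda\downarrow0$ after $d\to\infty$.

## A Related Work

**Task Diversity in ICL.** Raventós et al. (2023) observed the transition from retrieval to learning. Lu et al. (2025) computed it for full-size linear attention. Letey et al. (2025) allowed general task covariances, and Takanami et al. (2025) treated low-rank tasks. Recent work studies mixtures of subspaces (Kwon et al., 2026), learners without feature learning (Turnbull & Simon, 2026) and single-index targets (Gu et al., 2026). These analyses concern one model at a time.

Our heads come from [ICBO], which computes their risks for $\Sigma=I$ in a Gaussian surrogate problem. Taking $S_1=S_2$ and $\lambda\downarrow0$ in Proposition 1 below recovers those formulas, with their overparameterized scalar $a$ equal to $1/\ell$. The ensemble also depends on the correlation between different heads.

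**Subsampled Ensembles.** Random feature subsets go back to Ho (1998). Their equivalence to ridge regression appears in LeJeune et al. (2020) and was extended to free sketches by LeJeune et al. (2024) and Patil & LeJeune (2024). Ruben & Pehlevan (2023) derive learning curves for subsampled ensembles. Averages of inverses of compressed matrices were also studied by Marzetta et al. (2011) and Mutný et al. (2020).

For $\Sigma=I$, our Lemma 2(ii) is a version of the free-sketch equivalence. For general $\Sigma$, coordinate projections need not be free from $W$, and the correction is a matrix rather than a scalar. To our knowledge, its identification with extra tasks and the consequences in Theorems 3 and 4 are new. The leave-one-out method in App. D is standard (El Karoui, 2013), as is the use of one fixed-point variable per mixture component (Louart & Couillet, 2018).

## B Overview of Theory

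For a prompt of length $T$ with task $w$, Wick's formula gives

$$\mathbb E\hat w=w,\qquad\mathbb E\hat w\hat w^\top=\Big(1+\frac1T\Big)ww^\top+\frac dT\Big(\sigma^2+\frac{\|w\|^2}d\Big)I. \tag{4}$$

The risk of $\Gamma$ is $\sigma^2+\mathbb E\|\Gamma\hat w-w\|^2/d$. On tasks with second moment $B$, it therefore equals

$$\sigma^2+\langle(\Gamma-I)B(\Gamma-I)^\top\rangle+\frac dT(\sigma^2+\langle B\rangle)|\Gamma|^2+\frac1T\langle\Gamma B\Gamma^\top\rangle. \tag{5}$$

Standard Gaussian bounds give $\langle W\rangle\to1$ in probability and $\|W\|\le L(1+\mu^{-1/2})^2+o_P(1)$. This justifies (1).

The proof takes two averages. App. D averages over prompts and shows that a head has mean close to $D_SWR_S=D_S-\kappa R_S$. App. C averages over subsets and shows that $\mathbb E_SR_S$ is close to $H$. The ensemble thus has mean close to

$$I-(\kappa/\rho)H=(W+\Xi)H.$$

Sharing the subset is essential. If the query used an independent subset $S'$, the same argument would give head mean $D_{S'}WR_S$ and ensemble mean $WH$. That matrix has rank at most $M$, and $\Xi$ enters it only as a penalty.

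## C Averaging over Subsets

**Lemma 1.** *For all $B\succeq0$ and $z>0$, we have $\Xi(B,z)\succeq0$. If $B$ is diagonal, then $\Xi(B,z)=(1/\rho-1)B$.*

*Proof.* Write $R=R_S(B,z)$. Since $R\succeq D_S/(\|B\|+z)$,

$$\mathbb E_SR\succeq\rho/(\|B\|+z). \tag{6}$$

Fix a vector $u$, and let $v=Ru$ and $\bar v=\mathbb E_Sv$. Then $u^\top Ru=2u^\top v-v^\top(B+z)v$. Jensen's inequality gives $\mathbb Ev^\top Bv\ge\bar v^\top B\bar v$. Because $v_i=0$ unless $i\in S$, Cauchy–Schwarz gives $\mathbb Ev_i^2\ge\bar v_i^2/\rho$. Hence

$$u^\top(\mathbb E_SR)u\le2u^\top\bar v-\bar v^\top(B+z/\rho)\bar v\le u^\top(B+z/\rho)^{-1}u .$$

Inverting proves the first claim. For diagonal $B$ we have $\mathbb E_SR=\rho(B+z)^{-1}$, which proves the second. $\square$

**Lemma 2.** *Fix $z>0$, and write $e=e(z)$ and $R=R_S(W,z)$. In probability:*

*(i) $\frac1p\operatorname{tr}R\to m(z)$ and $\frac1M\operatorname{tr}(\Sigma R)\to1/e-1$;*

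*(ii) $\big|\mathbb E_SR-(W+\Xi(e\Sigma,z)+z/\rho)^{-1}\big|\to0$.*

*Proof.* The first limit is the Marchenko–Pastur theorem with population spectrum $\pi$ and aspect ratio $\gamma$ (Silverstein, 1995), applied conditionally on $S$.

Let a subscript $j$ mean that $W$ is replaced by $W-w_jw_j^\top/M$. With $e_j=(1+w_j^\top R_jw_j/M)^{-1}$, the Sherman–Morrison formula gives

$$Rw_j=e_jR_jw_j,\qquad R=R_j-e_jR_jw_jw_j^\top R_j/M. \tag{7}$$

Suppose each $F_j$ is independent of $w_j$ and $\max_j\|F_j\|=O_P(1)$. Concentration of Gaussian quadratic forms and a union bound give

$$\max_j\big|w_j^\top F_jw_j/d-\langle\Sigma F_j\rangle\big|=o_P(1). \tag{8}$$

In every use of (8) below, restoring task $j$ is a perturbation of bounded rank and norm $O_P(1)$. It changes the normalized trace by $O_P(1/d)$, uniformly in $j$.

In particular, $e_j=(1+\operatorname{tr}(\Sigma R)/M)^{-1}+o_P(1)$ uniformly. By (7) and (2),

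$$\frac1M\sum_j(1-e_j)=\frac1M\operatorname{tr}(WR)=\frac{p-z\operatorname{tr}R}M\to\gamma(1-zm(z))=1-e .$$

So $e_j\to e$ uniformly, and (i) follows.

For (ii), set $Y=R(W-e\Sigma)$. Let primes refer to an independent subset $S'$. Let $F$ have bounded norm and depend only on $S,S'$. Expanding $W$ and using (7) and (8) gives $\langle FRW\rangle=e\langle FR\Sigma\rangle+o_P(1)$, that is,

$$\langle FY\rangle=o_P(1). \tag{9}$$

Equation (7) also gives $Y=Y_j+e_jR_jw_jw_j^\top(I-Y_j)/M$. Therefore

$$\begin{aligned}\langle WR'YF\rangle&=\frac1M\sum_je_j'\left[\frac{w_j^\top R_j'Y_jFw_j}d+e_j\,\frac{w_j^\top R_j'R_jw_j}M\,\frac{w_j^\top(I-Y_j)Fw_j}d\right]\\&=e\langle\Sigma R'YF\rangle+\frac{e^2}\mu\langle\Sigma R'R\rangle\,\langle\Sigma(I-Y)F\rangle+o_P(1).\end{aligned}$$

Move the first term to the left and apply (9):

$$\langle Y'^\top YF\rangle=\frac{e^2}\mu\langle\Sigma R'R\rangle\,\langle\Sigma F\rangle+o_P(1). \tag{10}$$

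Let $\Phi_S=R_S(e\Sigma,z)$ and $\Phi=\mathbb E_S\Phi_S$, and take $F=(\Phi_S-\Phi)(\Phi_{S'}-\Phi)$. The variable $\langle\Sigma F\rangle$ has mean zero, so it is $o_P(1)$ by Lemma 4. When $\|W\|$ is bounded, the left side of (10) is bounded uniformly in $S,S'$. We may thus average over subsets:

$$\big|\mathbb E_S[Y(\Phi_S-\Phi)]\big|^2=\mathbb E_{S,S'}\langle Y'^\top YF\rangle=o_P(1).$$

The resolvent identity gives $Y\Phi_S=\Phi_S-R$. Hence

$$\mathbb E_S[Y(\Phi_S-\Phi)]=\big[I-(\mathbb E_SR)(W-e\Sigma+\Phi^{-1})\big]\Phi .$$

Now $\Phi^{-1}$ is bounded by (6). The matrix $W-e\Sigma+\Phi^{-1}=W+\Xi(e\Sigma,z)+z/\rho$ has a bounded inverse by Lemma 1. Multiplying on the right by these two inverses proves (ii). $\square$

## D Averaging over Prompts

Call a deterministic sequence of pools and subsets $S_1,S_2$ *regular* if the following hold for $k=1,2$ and all $z>0$. We allow $S_1=S_2$.

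1. $\|W\|=O(1)$ and $\langle W\rangle\to1$.
2. $\frac1p\operatorname{tr}R_{S_k}(W,z)\to m(z)$.
3. $\max_j|w_j^\top Fw_j/d-\langle WF\rangle|\to0$ for $F=I$, for $F=R_{S_k}(W,z)$, and for $F=R_{S_1}BR_{S_2}$ with $B\in\{I,W,\Sigma\}$.

By equicontinuity it suffices to check rational $z$. For random pools and subsets, each condition holds in probability by App. B and Lemmas 2 and 3. Every subsequence therefore has a further subsequence that is almost surely regular. Limits proved for regular sequences thus hold in probability.

**Proposition 1.** *Let $\lambda>0$ and fix a regular sequence. Write $R_k=R_{S_k}$, $\Gamma_k=\Gamma_{S_k}$ and*

$$\omega(B)=\frac{\#(S_1\cap S_2)}N\operatorname{tr}(AR_1BR_2),\qquad r_0=\sigma^2+\langle W-(\Gamma_1+\Gamma_2)W+\Gamma_1A\Gamma_2\rangle .$$

*Then $|\mathbb E\hat\Gamma_{S_k}-\Gamma_k|\to0$ and $\limsup\omega(A)\le1-\lambda/\ell$. For any fixed linear combination $B$ of $I,W,\Sigma$,*

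$$\mathbb E\langle\hat\Gamma_{S_1}B\hat\Gamma_{S_2}^\top\rangle=\langle\Gamma_1B\Gamma_2\rangle+\frac{r_0\,\omega(B)}{1-\omega(A)}+o(1). \tag{11}$$

*Proof.* Vectorize by rows and put $\theta=\operatorname{vec}(\Gamma)/\sqrt d$ and $f=x_q\otimes\hat w$. A head is then ridge regression on $Pf$, where $P=D_S\otimes D_S$. We omit the head index when only one head is involved.

By (4), given task $j$, the second moment of $f$ is $V_j=I\otimes A_j$, where

$$A_j=(1+1/T_0)w_jw_j^\top+(c_0+o(1))I$$

uniformly in $j$. Thus $\|V_j\|=O(d)$ and $\operatorname{tr}V_j=O(N)$. Averaging over tasks,

$$V:=\mathbb Eff^\top=I\otimes A+o(1),\qquad\beta:=\mathbb Efy_q=\operatorname{vec}(W)/\sqrt d .$$

In this proof, matrix errors are measured in operator norm and vector errors in Euclidean norm.

Let $(f,y,J)$ be the feature, query label and task index of prompt $N$. Let $\mathcal F$ be generated by the other prompts, and define

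$$Q=P\Big(\frac1N\sum_{i<N}Pf_if_i^\top P+\lambda\Big)^{-1}P,\qquad\theta^-=\frac1NQ\sum_{i<N}f_iy_i .$$

Put $\bar Q=\mathbb EQ$, $q=f^\top Qf/N$ and $\varepsilon=y-f^\top\theta^-$. Sherman–Morrison gives

$$\hat\theta=\theta^-+\frac{\varepsilon\,Qf}{N(1+q)},\qquad y-f^\top\hat\theta=\frac\varepsilon{1+q}. \tag{12}$$

Both $\|\hat\theta\|^2$ and $\|\theta^-\|^2$ are at most $\sum_iy_i^2/(N\lambda)$, so all their moments are bounded. Since $Q^2\preceq Q/\lambda$, we also have $\mathbb E\|\hat\theta-\theta^-\|^2\le\mathbb E\varepsilon^2/(N\lambda)\to0$.

**Step 1: replacing quadratic forms.** Call $a=\alpha y+v^\top f$ *admissible* if $\alpha\in\{0,1\}$, $v$ is $\mathcal F$-measurable and $\mathbb E\|v\|^4=O(1)$. We claim that, for admissible $a,a'$ and deterministic $F$ with $\|F\|=O(1)$,

$$\mathbb E\Big[|aa'|\cdot\Big|\frac1Nf^\top FQf-\frac1N\operatorname{tr}(V_JF\bar Q)\Big|\Big]\to0, \tag{13}$$

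uniformly under these bounds.

First condition on $\mathcal F$ and $J$. Write $\hat w=T_0^{-1}X^\top(Xw_J+\sigma\sqrt d\,g)$, where $X$ and $g$ have standard Gaussian entries. Its Jacobian in $(X,g)$ has norm at most

$$T_0^{-1}\big(2\|X\|\|w_J\|+\sigma\sqrt d\,(\|X\|+\|g\|)\big),$$

which has bounded moments. The gradients of $f^\top FQf$ in $x_q$ and $\hat w$ have norms $O(\|x_q\|\|\hat w\|^2)$ and $O(\|x_q\|^2\|\hat w\|)$. Both $\|x_q\|$ and $\|\hat w\|$ are $O(\sqrt d)$ in every $L^r$. By the Gaussian Poincaré inequality, $f^\top FQf/N$ has conditional variance $O(d^3/N^2)=O(1/d)$.

Conditionally, $a$ and $a'$ are Gaussian polynomials of degree at most three. By hypercontractivity, their $L^4$ norms are at most $3^{3/2}$ times their $L^2$ norms. Hölder's inequality shows that replacing $f^\top FQf/N$ by its conditional mean $\operatorname{tr}(V_JFQ)/N$ costs $O(d^{-1/2})\,\mathbb E(a^2+a'^2)=o(1)$.

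Next let $Z_j=\operatorname{tr}(V_jFQ)/N$, which is uniformly bounded. Deleting prompt $i$ changes $Q$ to a matrix $Q^{(i)}$, by a rank-one perturbation of norm at most $1/\lambda$. The resulting change $\Delta_i$ in $Z_j$ satisfies

$$|\Delta_i|\le\frac{\|V_jF\|}{N\lambda}=O(1/d),\qquad|\Delta_i|\le\frac{|f_i^\top Q^{(i)}V_jFQ^{(i)}f_i|}{N^2}.$$

The mean of the second bound over prompt $i$ is at most $\|V\|\|F\|\operatorname{tr}(V_j)/(N\lambda)^2=O(1/N)$. So the conditional mean of $\Delta_i^2$ is $O(1/(dN))$.

The Doob martingale of $Z_j$ therefore has increments $O(1/d)$ and total conditional variance $O(1/d)$. Freedman's inequality (1975) gives $\Pr(|Z_j-\mathbb EZ_j|>t)\le2\exp(-c'dt^2)$ for $t\le1$ and a constant $c'>0$. By a union bound, $\max_j|Z_j-\mathbb EZ_j|\to0$ in $L^2$. This maximum is $\mathcal F$-measurable, and $\mathbb E[|aa'|\mid\mathcal F]$ is bounded in $L^2$. Cauchy–Schwarz now proves (13).

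**Step 2: the resolvent.** Let $\delta_j=\operatorname{tr}(V_j\bar Q)/N$ and $\tilde V=\frac1M\sum_jV_j/(1+\delta_j)$. Let $Q^+$ be the analogue of $Q$ built from all $N$ prompts. Exchangeability and Sherman–Morrison give

$$P=\lambda\,\mathbb EQ^++\mathbb E\frac{Qff^\top P}{1+q},\qquad\|\mathbb EQ^+-\bar Q\|\le\frac{\|V\|}{N\lambda^2}.$$

Apply (13) with $F=I$, $a=u^\top Qf$ and $a'=v^\top Pf$ for unit vectors $u,v$. It gives $\bar Q(P\tilde VP+\lambda)=P+o(1)$, and hence

$$\bar Q=P(P\tilde VP+\lambda)^{-1}P+o(1). \tag{14}$$

By regularity, uniformly in $j$ and for $l$ in compact subsets of $(0,\infty)$,

$$\frac1N\operatorname{tr}\big(V_jP(PVP+l)^{-1}P\big)=\frac pN\operatorname{tr}\big(AR_S(W,c_0+l)\big)+o(1)=\phi(l)+o(1).$$

This also shows that the continuous function $\phi$ is nonincreasing and tends to zero, so (3) has a unique solution.

Let $\delta_+$ and $\delta_-$ be the largest and smallest $\delta_j$, and put $\ell_\pm=\lambda(1+\delta_\pm)$. These numbers are bounded. Since $V/(1+\delta_+)\preceq\tilde V\preceq V/(1+\delta_-)$, tracing (14) against $V_j/N$ gives

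$$1-\lambda/\ell_+\le\phi(\ell_+)+o(1),\qquad1-\lambda/\ell_-\ge\phi(\ell_-)-o(1).$$

The function $1-\lambda/l-\phi(l)$ is strictly increasing and $\ell_-\le\ell_+$. Therefore $\ell_\pm\to\ell$. With $G=D_S\otimes R_S$, we conclude that

$$\max_j|1+\delta_j-\ell/\lambda|\to0,\qquad\bar Q=(\ell/\lambda)G+o(1),\qquad P(V+\ell)G=P+o(1). \tag{15}$$

By (13), we may now replace $1/(1+q)$ by $\lambda/\ell$ in any expectation against a product of two admissible variables.

**Step 3: the mean.** The first-order condition is

$$\lambda\hat\theta=\frac1N\sum_iPf_i(y_i-f_i^\top\hat\theta). \tag{16}$$

By exchangeability, (12) and Step 2,

$$\lambda\,\mathbb E\hat\theta=\mathbb E\frac{Pf\varepsilon}{1+q}=\frac\lambda\ell P(\beta-V\,\mathbb E\hat\theta)+o(1).$$

Thus $\mathbb E\hat\theta=G\beta+o(1)$. Finally, $G\beta=\operatorname{vec}(D_SWR_S)/\sqrt d$ and $D_SWR_S=\Gamma_S$.

**Step 4: two heads.** Put $\mathbf B=I\otimes B$. Take the inner product of (16) for head 1 with $G_1\mathbf B\hat\theta_2$. Exchangeability and (12) give

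$$\lambda\,\mathbb E\hat\theta_1^\top G_1\mathbf B\hat\theta_2=\mathbb E\frac{\varepsilon_1f^\top G_1\mathbf B\theta_2^-}{1+q_1}+\mathbb E\Big[\frac{\varepsilon_1\varepsilon_2}{(1+q_1)(1+q_2)}\,\frac{f^\top G_1\mathbf BQ_2f}N\Big].$$

By Step 2, the first term is $(\lambda/\ell)\,\mathbb E(\beta-V\hat\theta_1)^\top G_1\mathbf B\hat\theta_2+o(1)$. For the second, (15) and regularity give, uniformly in $j$,

$$\frac1N\operatorname{tr}(V_jG_1\mathbf B\bar Q_2)=\frac\ell\lambda\,\frac{\#(S_1\cap S_2)}N\operatorname{tr}(A_jR_1BR_2)+o(1)=\frac\ell\lambda\,\omega(B)+o(1).$$

Use (13) first for this quadratic form and then for $q_1,q_2$. The second term becomes $(\lambda/\ell)\,\omega(B)\,r+o(1)$, where $r=\mathbb E\varepsilon_1\varepsilon_2$. Multiplying by $\ell/\lambda$ and using the last identity in (15),

$$\mathbb E\hat\theta_1^\top\mathbf B\hat\theta_2=\langle\Gamma_1B\Gamma_2\rangle+\omega(B)\,r+o(1). \tag{17}$$

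Expanding $r$ and applying (17) with $B=A$ gives $r=r_0+\omega(A)r+o(1)$. Since $0\preceq A^{1/2}R_2A^{1/2}\preceq I$,

$$\omega(A)\le\frac pN\operatorname{tr}(AR_1)\to\phi(\ell)=1-\lambda/\ell .$$

Solving for $r$ proves (11). $\square$

## E Asymptotic Risk

### E.1 Proofs of Theorems 1 and 2

**Positive penalty.** We have $\mathbb E|\hat\Gamma_S|^2\le(\sigma^2+\langle W\rangle)/\lambda$ for every $S$. This bound lets us average the conclusions of Proposition 1 over subsets. Together with Lemma 2(ii), it gives

$$\mathbb E\hat\Gamma^{(K)}=I-(\kappa/\rho)\,\mathbb E_SR_S+o_P(1)=\Gamma_*+o_P(1)$$

in the norm $|\cdot|$. Lemma 1 supplies the claims about $\Xi$, proving Theorem 1.

For Theorem 2, expand the quadratic (1). Its linear term is given by Theorem 1. Its quadratic term is

$$\frac1{\rho^2}\Big[\Big(1-\frac1K\Big)\mathbb E\langle\hat\Gamma_{S_1}(B+c)\hat\Gamma_{S_2}^\top\rangle+\frac1K\mathbb E\langle\hat\Gamma_S(B+c)\hat\Gamma_S^\top\rangle\Big].$$

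Apply (11) to both expectations. By Lemma 4, each normalized trace there is within $o_P(1)$ of its mean over subsets. For independent subsets, $\#(S_1\cap S_2)/d\to\rho^2$, and Lemma 2(ii) lets us replace each $R_k$ by $H$ and each $\Gamma_k$ by $\rho\Gamma_*$. This gives $\mathcal E^\infty_B$. Equal subsets give $\mathcal E_B^1$.

**Zero penalty.** We use two published results.

- A Gaussian polynomial $g$ of degree at most three satisfies $\Pr(|g|\le t\|g\|_{L^2})\le Ct^{1/3}$ for an absolute constant $C$ (Carbery & Wright, 2001).
- Suppose $f\in\mathbb R^n$ has identity second moment and $\Pr(|u^\top f|\le t)\le(C_1t)^\alpha$ for all unit $u$ and all $t>0$, where $\alpha\in(0,1]$. Given $N\ge6n/\alpha$ independent copies, the smallest eigenvalue of their empirical second moment is at most $t\in(0,1)$ with probability at most $(C_2t)^{\alpha N/6}$. Here $C_2$ depends only on $C_1,\alpha$ (Mourtada, 2022, Theorem 4).

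With probability tending to one, the pool satisfies $\|V\|=O(1)$ and $V_j\succeq c_0/2$ for all $j$. Apply the first result conditionally on each task. The whitened features of a head then satisfy the hypothesis of the second with $\alpha=1/3$, uniformly in $S$.

As $\nu>18\rho^2$, the smallest eigenvalue $\xi$ of a head's $p^2\times p^2$ empirical second moment satisfies $\mathbb E\xi^{-6}=O(1)$. Indexing estimators by their penalty,

$$\|\hat\theta_0-\hat\theta_\lambda\|^2\le\lambda^2\xi^{-2}\|\hat\theta_0\|^2\le\lambda^2\xi^{-3}\frac1N\sum_iy_i^2 .$$

The expectation is $O(\lambda^2)$, uniformly in $S$ and large $d$.

By (3), $\ell\le\lambda/(1-\rho^2/\nu)$, so $\kappa\to c_0$ as $\lambda\downarrow0$. Moreover,

$$\langle(AH)^2\rangle\le1,\qquad\langle(AR_S)^2\rangle\le\rho, \tag{18}$$

so the denominators in Theorem 2 stay away from zero. By (6) and Lemma 1, the formulas are continuous in $\kappa$, uniformly in $d$. Both theorems therefore pass to $\lambda=0$. $\square$

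### E.2 Proof of Theorem 3

At $\lambda=0$ we have $\kappa=c_0$, so $\Gamma_*$ does not depend on $\nu$. Theorem 2 and (18) give

$$\mathcal L_B^{(K)}=\mathcal R_B(\Gamma_*)+O(1/K+1/\nu)+o_P(1). \tag{19}$$

**Part (a).** Let $u_i$ be the $i$th basis vector and $\psi_i(v)=(v-u_i)^\top B(v-u_i)+c\|v\|^2$. Then $\mathcal R_B(\Gamma)=\sigma^2+\frac1d\sum_i\psi_i(\Gamma_{i\cdot})$, where $\Gamma_{i\cdot}$ is row $i$.

Let $\bar\Gamma=\mathbb E_S\Gamma_S/\rho$, so that $|\bar\Gamma-\Gamma_*|=o_P(1)$. Row $i$ of $\bar\Gamma$ is the mean of $v=(\Gamma_S)_{i\cdot}$ conditional on $i\in S$. Under this conditioning, an entry $v_k$ with $k\ne i$ is nonzero with probability at most $\rho$. Hence

$$\mathbb E\psi_i(v)-\psi_i(\mathbb Ev)\ge c\sum_k\operatorname{Var}(v_k)\ge c(1-\rho)\sum_{k\ne i}\mathbb Ev_k^2 .$$

Write $\operatorname{off}$ for the off-diagonal part of a matrix. Averaging over $i$ gives

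$$\mathcal R_B(\bar\Gamma)\le\mathbb E_S\Big[\sigma^2+\frac1p\operatorname{tr}\big(c^2R_SBR_S+c\,\Gamma_S^2\big)\Big]-\frac{c(1-\rho)}p\,\mathbb E_S\|\operatorname{off}\Gamma_S\|_F^2. \tag{20}$$

Since $R_SWR_S=R_S-cR_S^2$, the bracket is an affine combination of $\frac1p\operatorname{tr}R_S(W,z)$, $\frac1p\operatorname{tr}(\Sigma R_S(W,z))$ and their derivatives at $z=c$. These functions are convex in $z$. Their limits in Lemma 2(i) are smooth, so the derivatives converge too.

The limit of the bracket therefore depends only on $\gamma,\pi,c,\sigma$. Replacing $(\rho,\mu)$ by $(1,\mu/\rho)$ preserves these quantities and turns the bracket into the corresponding risk of $\Gamma'$. The two have the same limit.

It remains to show that the last term of (20) stays away from zero. Regard $R_S$ as a $p\times p$ matrix with diagonal part $\Delta$. Then

$$R_S^{-1}-\Delta^{-1}=-R_S^{-1}(\operatorname{off}R_S)\Delta^{-1}.$$

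Taking off-diagonal parts gives $\|\operatorname{off}W[S]\|_F\le c^{-1}(\|W\|+c)^2\|\operatorname{off}\Gamma_S\|_F$. For diagonal $\Sigma$,

$$\frac1p\mathbb E_S\|\operatorname{off}W[S]\|_F^2=\frac{p-1}{d-1}|\operatorname{off}W|^2\to\gamma>0 .$$

Here we used the standard limits $\langle W^2\rangle-\langle\Sigma^2\rangle\to1/\mu$ and $\max_i|W_{ii}-\Sigma_{ii}|\to0$. Combining this gap with (19) proves (a).

**Part (b).** In the equation for $e$, the right side is positive and increasing for $e>0$ and vanishes at $e=0$. The solution therefore exists and is unique.

The chosen parameters satisfy $e/\rho=e+s$ and $c_0/\rho=c(1+s)$. Substituting these identities turns that equation into (2) at $z=c_0$, so $e=e(\kappa)$. Theorem 1 gives $\Xi=s\Sigma$, and

$$\Gamma_*=(W+s\Sigma)\big(W+s\Sigma+c(1+s)\big)^{-1}=\Gamma^t .$$

Now apply (19). $\square$

### E.3 Proof of Theorem 4

**Part (a).** Condition on the pool, subsets, penalties and coefficients. For a head on $S$, let $\Pi$ project onto the span of $D_Sw_1,\dots,D_Sw_M$. The orthogonal matrix $O=I-2(D_S-\Pi)$ commutes with $D_S$ and fixes every $w_j$.

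Replacing every pretraining query $x_q$ by $Ox_q$ preserves the labels and the law of the data. It changes $\hat\Gamma_S$ to $O\hat\Gamma_S$. Thus $\mathbb E\hat\Gamma_S=\Pi\,\mathbb E\hat\Gamma_S$, and the mean $\bar\Gamma$ of the combination has rank at most $KM$.

Drop the last term of (5) and apply Jensen's inequality. With $Z=\Sigma(\Sigma+c_d)^{-1/2}$, the OOD risk is at least

$$1+\sigma^2-|Z|^2+\big|\bar\Gamma(\Sigma+c_d)^{1/2}-Z\big|^2 .$$

The Eckart–Young theorem gives the claim.

**Part (b).** Since $77^{2/3}>18$, we have $18\rho^2<\mu^2\le\nu$, so Theorem 2 applies. Here

$$\Gamma_*=I-c\big(\rho W+e(1-\rho)\Sigma+c\big)^{-1},\qquad\Gamma^1=I-c(\Sigma+c)^{-1}.$$

Equation (2) gives $1-e\le\rho/\mu$, and $\|W\|\le5L/\mu$ with probability tending to one. By the resolvent identity, $\|\Gamma_*-\Gamma^1\|\le7L\rho/(c\mu)$. Since $\Gamma^1$ minimizes the quadratic $\mathcal R_\Sigma$, it follows that $\mathcal R_\Sigma(\Gamma_*)\le\mathcal L^*+C\rho^2/\mu^2$.

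Both $\rho\Gamma_*$ and $\Gamma_S$ lie between $0$ and $I$, so their $\mathcal R^0$ values are at most $C$. We also have $\|H\|\le\rho/c$, $R_SAR_S=R_S\preceq D_S/c$ and $|\Gamma_S|^2\le\rho$. With (18), these bounds give

$$\mathcal E_\Sigma^\infty\le\mathcal L^*+C\Big(\frac{\rho^2}{\mu^2}+\frac{\rho^2}\nu\Big),\qquad\frac{\mathcal E^1_\Sigma}K\le C\Big(\frac1{K\rho}+\frac1{K\nu}\Big).$$

Each of the four fractions in parentheses is at most $(K\mu)^{-2/3}$. $\square$

## F Helper Lemmas

**Lemma 3.** *Let $F(W)$ be a matrix function that is bounded and Lipschitz in operator norm on bounded sets of positive semidefinite matrices, uniformly in $d$. Then*

$$\max_j\big|w_j^\top F(W)w_j/d-\langle WF(W)\rangle\big|=o_P(1).$$

*Proof.* Write $[w_1,\dots,w_M]=\Sigma^{1/2}Z$, where $Z$ has standard Gaussian entries. For a large constant $C$, the set $\Omega=\{\|Z\|\le C\sqrt d\}$ has probability tending to one. It is invariant under column permutations.

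On $\Omega$, the function $g_1(Z)=w_1^\top F(W)w_1/d$ is $O(d^{-1/2})$-Lipschitz in Frobenius norm. Extend it to all $Z$ with the same constant, and define $g_j$ by exchanging columns $1$ and $j$. The $g_j$ share one mean. Gaussian concentration and a union bound give $\max_j|g_j-\mathbb Eg_1|=o_P(1)$. On $\Omega$, the $g_j$ are the stated quadratic forms, and their average is $\langle WF(W)\rangle$. $\square$

**Lemma 4.** *Fix $z>0$ and $B\succeq0$. Consider the normalized trace of a product of boundedly many factors, each equal to $D_{S_k}$, $R_{S_k}(B,z)$ or a fixed matrix of bounded norm. Over independent uniform subsets $S_1,S_2$, its variance is $O(1/d)$.*

*Proof.* By block inversion, adding one index to $S$ changes $R_S(B,z)$ by a positive semidefinite rank-one matrix of norm at most $1/z$. Exchanging one element of a subset therefore changes the normalized trace by $O(1/d)$. Reveal the $2p$ elements in random order. By the exchange coupling, the Doob martingale has increments $O(1/d)$. Summing their variances proves the claim. $\square$
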